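# Exact Sum-of-Pairs and Profile Motif Finding Take Time $2^{\Theta(\ell^2)}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *motif finding* one selects a window of length $\ell$ from each of $p$ DNA sequences so that the windows are as similar as possible. Binding sites are short, and exact methods rely on this fact. We determine how much it can save. For the sum-of-pairs and relative entropy scores, an optimal motif can be found in time $2^{O(\ell\cdot\min\{\ell,\log p\})}$ times a polynomial. Our main result is that, under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. For the sum-of-pairs score this holds at every regular growth rate of $p$, down to a large constant. For relative entropy it holds when $p\ge\ell^4$. As a function of the motif length, both problems therefore take time $2^{\Theta(\ell^2)}$, whereas the best consensus word can be found by trying $4^\ell$ candidates. We also show, with no hypothesis, that describing the integer hull of the sum-of-pairs problem takes $p^{\Theta(\ell)}$ inequalities in the worst case, once $p$ exceeds a fixed polynomial in $\ell$.

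## 1 Introduction

A transcription factor recognizes a short stretch of DNA, and its binding sites are commonly sought as similar windows in the regulatory regions of several genes. How hard this search is depends on how similarity is scored. If the windows are compared with a consensus word of length $\ell$, one can try all $4^\ell$ words. Scores that use the full letter frequencies of each column admit no such obvious enumeration. Two of the most common are the sum of pairwise Hamming distances [10] and the relative entropy of the profile [6].

Both problems are NP-hard [1], and exact methods for them exploit the small size of $\ell$. Kingsford, Zaslavsky and Singh [10] use the fact that there are only $\ell+1$ possible distances to aggregate the variables of an integer program, and they ask for a formulation that is as tight and as small as possible. Eskin [3] and Leung and Chin [12] search the space of profiles. Horton and Fujibuchi [7] bound the time for exact matrix-based motif discovery by a doubly exponential function of $\ell$, up to factors polynomial in the input. Parameterized lower bounds have concentrated on consensus scores and on other parameters (e.g., [4, 13]). We know of no earlier lower bound for either profile score that is superexponential in $\ell$.

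Here we determine the dependence on $\ell$. Standard methods give the exponent $O(\ell\cdot\min\{\ell,\log p\})$ (Theorem 1). We prove that under the Exponential Time Hypothesis (ETH) it cannot be improved (Theorem 2). The result covers the sum-of-pairs score at every regular growth rate of $p$, and a class of scores that includes relative entropy when $p\ge\ell^4$. In particular, for inputs of size $n$ and motifs of length $O(\log n)$, the consensus problem takes polynomial time, while both profile problems take time $n^{\Theta(\log n)}$ under ETH.

The reduction stores $\Theta(\ell)$ bits in each of $\Theta(\ell)$ numbers determined by the profile. It tests pairs of these numbers with a Sidon set and bump functions, an idea used by Froese, Grillo, Hertrich and Stargalla [5] for zonotope containment. Their vectors have entries that grow with the instance, and our windows contain only letters. In integer programming, large entries can be written in binary with equations holding the powers of two in place (see [11]). Motif finding has no such equations: the columns that store the powers of two are changed by the windows that read them. Our main technical contribution is a way of reading these columns that barely disturbs them.

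Finally, we return to the question of [10]. When $p$ is at least a fixed polynomial in $\ell$, the smallest linear description of the integer hull has $p^{\Theta(\ell)}$ inequalities in the worst case (Theorem 3). This bound is unconditional, and the description may depend on the sequences in any way.

## 2 Formal Problem Specification

The input is a motif length $\ell$ and $p\ge2$ sequences over $\{A,C,G,T\}$. Each has length at least $\ell$, and their total length is $n$. A *window* is a substring of length $\ell$, and a *selection* consists of one window from each sequence. Its *count matrix* records the number $N_{t,a}$ of selected windows with letter $a$ in column $t$. Given a function $f$ on distributions over the letters, the goal is to find a selection maximizing $\sum_{t=1}^{\ell}f(N_t/p)$.

- The *sum-of-pairs* score is $f(q)=\sum_a q_a^2$. Maximizing it is the same as minimizing the *cost*, the sum of the pairwise Hamming distances, which equals $\frac12\sum_t(p^2-\sum_aN_{t,a}^2)$.
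- The *relative entropy* score is $f(q)=\sum_aq_a\log(q_a/q^0_a)$, for a fixed positive rational background $q^0$.
- The *consensus* score is $f(q)=\max_aq_a$.

All three are convex. Call $f$ *curved* if there are a positive rational distribution $q^0$ and a constant $\kappa>0$ such that
$$f\big(q^0+\zeta(e_A-e_C)\big)=f(q^0)+\kappa\zeta^2+O(|\zeta|^3)\qquad(\zeta\to0).$$
The first two scores are curved, and the third is not.

We use ETH [8] through the following consequence (see [2]). There is an $\eta>0$ such that no algorithm decides 3-colorability of $\nu$-vertex graphs of maximum degree four in time $O(2^{\eta\nu})$.

## 3 Exact Algorithms

The upper bound combines dynamic programming with the hyperplane arrangement method of convex combinatorial optimization [14].

**Theorem 1.** *Let $f$ be convex, and suppose that the scores of two selections can be compared in polynomial time. Then an optimal selection can be found in time $2^{O(\ell\cdot\min\{\ell,\log p\})}n^{O(1)}$. This applies to the sum-of-pairs and relative entropy scores.*

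*Proof.* For each $i$, the windows of the first $i$ sequences produce at most $(p+1)^{3\ell}$ count matrices. Computing these sets for $i=1,\dots,p$ in turn gives the exponent $O(\ell\log p)$.

For the exponent $O(\ell^2)$, encode each word $u$ by its count matrix $\chi(u)\in\{0,1\}^{4\ell}$. The convex hull of the count matrices of selections is a Minkowski sum, with one summand for each sequence. A convex score is maximized at one of its vertices.

Each vertex is the unique maximizer of $\langle\theta,\cdot\rangle$ for an open set of vectors $\theta$. We may therefore take $\theta$ off all the hyperplanes $\langle\theta,\chi(u)-\chi(v)\rangle=0$ with $u\ne v$. The vertex is then obtained by choosing the best window for $\theta$ in each sequence, and this choice depends only on the cell of the arrangement that contains $\theta$.

There are at most $16^\ell$ hyperplanes in dimension $4\ell$, so there are $2^{O(\ell^2)}$ cells. We list them by inserting one hyperplane at a time, using linear programming to test which cells it splits. We then evaluate one selection per cell.

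For relative entropy, the exponential of $p$ times the score is a rational number with polynomially many bits, so scores can be compared exactly. $\square$

## 4 A Matching Lower Bound

Call an integer function $b(\ell)$ *regular* if it is nondecreasing, computable in polynomial time, and satisfies $b(\ell)\le\ell$ and $b(2\ell)\le2b(\ell)$ for all large $\ell$. Constants, $\lceil\log_2\ell\rceil$, $\lceil\sqrt\ell\rceil$ and $\ell$ are examples.

**Theorem 2.** *Assume ETH. There are constants $c,C,b_0>0$ such that the following holds for every regular $b$ with $b(\ell)\ge b_0$ for all large $\ell$.*

1. *No algorithm finds an optimal sum-of-pairs selection in time $O(2^{c\,\ell\,b(\ell)})$ on all instances over $\{A,C\}$ with $p\le2^{b(\ell)}$ and $n\le2^{C\ell}$.*
2. *If also $b(\ell)\ge4\log_2\ell$ for all large $\ell$, the same holds over $\{A,C,G,T\}$ for every curved score.*

**Corollary 1.** *Assume ETH. No curved score can be optimized in time $2^{o(\ell^2)}n^{O(1)}$, or in time $n^{o(\log n)}$ when $\ell=O(\log n)$. This holds even if every sequence has length at most $2\ell$.*

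We first restate the problem in terms of vectors (Section 4.1). We then express constraint satisfaction as the maximization of a sum of absolute values minus a quadratic (Section 4.2). That function contains large constants, and Sections 4.3 and 4.4 remove them in two different ways. The proofs are completed in Section 4.5.

### 4.1 From lists of vectors to sequences

A *list instance* consists of nonempty lists $L_1,\dots,L_P\subseteq\{0,\pm1\}^d$, where the vectors within one list have their zeros in the same positions. Let $\mathrm{OPT}$ be the maximum of $\|v_1+\dots+v_P\|^2$ over $v_j\in L_j$. All norms are Euclidean. Since $\frac12\|v\|^2=\max_\theta(\langle\theta,v\rangle-\frac12\|\theta\|^2)$,
$$\tfrac12\mathrm{OPT}=\max_{\theta\in\mathbb R^d}\Big(\sum_j\max_{v\in L_j}\langle\theta,v\rangle-\tfrac12\|\theta\|^2\Big).\tag{1}$$

Call a selection *aligned* if each of its windows starts at a position congruent to $1$ modulo $\ell$.

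**Lemma 1.** *From a list instance one can build, in polynomial time, an instance over $\{A,C\}$ with $3d\le\ell\le6d+3$ and $p=22P$, whose sequences have length at most $\ell\max_j|L_j|$, such that:*

1. *aligned selections correspond to choices $v_j,v'_j\in L_j$, and have cost $c_0-\frac14\|\sum_j(v_j+v'_j)\|^2$ for a known $c_0$;*
2. *every optimal selection is aligned, and the minimum cost is $c_0-\mathrm{OPT}$.*

*Proof.* Write $A=1$ and $C=-1$. If the selected windows sum to $Y$, their cost is $(p^2\ell-\|Y\|^2)/4$.

Append zero coordinates until $d=2^e-1\ge3$. Let $\mu_i=(-1)^{\operatorname{Tr}(\alpha^i)}$, where $\alpha$ is a primitive element of $\mathbb F_{2^e}$ and indices are taken modulo $d$. For $a\not\equiv0$ we have $\sum_i\mu_i\mu_{i+a}=-1$. Thus $\mu$ agrees with each proper cyclic shift in $(d-1)/2$ places and disagrees in $(d+1)/2$. For $u\in\{\pm1\}^d$ define a block of length $\ell=3d$ by
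$$\mathrm{block}(u)=(\mu_1,-\mu_1,u_1,\ \mu_2,-\mu_2,u_2,\ \dots,\ \mu_d,-\mu_d,u_d).$$
The columns holding $\pm\mu_i$ are the *marker* columns.

Each list gives two sequences. The first concatenates the blocks of its vectors with zeros replaced by $1$. The second does the same with zeros replaced by $-1$. Add $10P$ copies each of $\mathrm{block}(1,\dots,1)$ and $\mathrm{block}(-1,\dots,-1)$. In an aligned selection the replaced zeros cancel, so $\|Y\|^2=2dp^2+\|\sum_j(v_j+v'_j)\|^2$. This proves the first claim.

A window that is not aligned is wrong in at least $(d-1)/2$ marker columns. There are three cases, according to its offset from the start of a block.

- At offset $3a$ with $a\not\equiv0$, it has $\mu_{i+a}$ where $\mu_i$ belongs.
- At offset $3a+1$, it has $-\mu_{i+a}$ where $\mu_i$ belongs.
- At offset $3a+2$, it has $\mu_{i+a+1}$ where $-\mu_i$ belongs.

Replace such a window $u$ by an aligned window $u'$ of the same sequence. Then $\|Y\|^2$ changes by $2\langle Y-u,u'-u\rangle$. The $20P$ added sequences contribute at least $20P(d-1)$ to this inner product. The others contribute at least $-2P\cdot2\ell=-12Pd$. The total is positive because $d\ge3$, so optimal selections are aligned.

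By the triangle inequality, $\|\sum_j(v_j+v'_j)\|^2\le4\,\mathrm{OPT}$. Equality is attained with $v_j=v'_j$. $\square$

### 4.2 Constraints as sums of absolute values

A *constraint system* has an even number $k$ of variables $a_i\in U_i\subseteq\{1,\dots,D\}$, and $\Delta$ perfect matchings on these variables. Each edge $ij$ of each matching, with $i<j$, carries a relation $R_{ij}$ of allowed pairs $(a_i,a_j)$. Parallel edges are treated separately.

Let $s(a)=a+2Da^2$, which is at most $3D^3$. The number $s(a)+s(a')$ determines $a+a'$ by its residue modulo $2D$. It then determines $a^2+a'^2$, and hence the unordered pair. It follows that
$$\begin{gathered}s(a)-s(a')\text{ determines }(a,a')\text{ if }a\ne a',\\ s(a)+s(a')\text{ determines }(a,a')\text{ if }a=a'.\end{gathered}\tag{2}$$

Fix an integer $h\ge1$ and put $T=32hD^3$. We use the following linear *forms* in $y\in\mathbb R^k$, each with a set of *targets*.

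- For each variable, the form $y_i$, with targets $10h\,s(a)$ for $a\in U_i$.
- For each edge and each sign, the form $(y_i\pm y_j)/2$, with targets $5h(s(a)\pm s(a'))$ for $(a,a')\in R_{ij}$.

There are $Z=k(1+\Delta)$ forms $z$, and they satisfy
$$\sum_z z(y)^2=(1+\Delta/2)\|y\|^2.\tag{3}$$

**Lemma 2.** *One can compute weights $w_{z,t}\in\{0,\frac12,1,\frac32,2\}$, for all forms $z$ and integers $|t|\le T$, such that the function*
$$\Psi(y)=\sum_z\Big(\sum_{t=-T}^{T}w_{z,t}\,|z(y)-t|-z(y)^2-T(T+1)\Big)$$
*has maximum $2h^2Z$ if the system is satisfiable, and is at most $2h^2(Z-1)+\frac14$ otherwise.*

*Proof.* Define a bump on the integers. It equals $2h^2-t^2$ for $|t|\le h$, equals $(2h-|t|)^2$ for $h\le|t|\le2h$, and vanishes elsewhere. Its second differences are integers in $[-2,2]$, supported on $|t|\le2h$.

Let $\varphi_z$ be the sum of the translates of this bump to the targets of $z$, interpolated linearly between integers. Distinct targets are at least $5h$ apart and have absolute value at most $T-2h$. We may therefore set
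$$w_{z,t}=1+\tfrac12\big(\varphi_z(t+1)-2\varphi_z(t)+\varphi_z(t-1)\big).$$
Summation by parts gives $\sum_t(w_{z,t}-1)|v-t|=\varphi_z(v)$ for all real $v$.

For $|v|\le T$ we also have $\sum_t|v-t|-v^2-T(T+1)=u(1-u)$, where $u$ is the distance from $v$ to the nearest integer. For $|v|\ge T$ the same expression equals $-(|v|-T)(|v|-T-1)$. In both cases it is at most $\frac14$.

Consider the summand of $\Psi$ belonging to $z$. If $z(y)$ is at distance $u\le1$ from a target, the summand is $2h^2-u+u(1-u)=2h^2-u^2$. Otherwise it is at most $2h^2-1+\frac14$. If $z(y)$ is at distance at least $2h$ from all targets, it is at most $\frac14$.

Thus $\Psi\le2h^2Z$, and a satisfying assignment attains this value at $y_i=10h\,s(a_i)$.

Conversely, suppose that $\Psi(y)>2h^2(Z-1)+\frac14$. Then every form is at distance less than $2h$ from one of its targets. The forms $y_i$ give values $a_i\in U_i$ with $|y_i-10h\,s(a_i)|<2h$. For each edge and sign, the number $5h(s(a_i)\pm s(a_j))$ is then at distance less than $4h$ from a target. Both are multiples of $5h$, so they are equal. By (2), $(a_i,a_j)\in R_{ij}$. $\square$

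### 4.3 Many sequences: a shared ruler

By (1), a list $\{g,-g\}$ contributes the term $|\langle\theta,g\rangle|$. To produce the terms $|z(y)-t|$ we must also supply the constant $t$. We add a *ruler*, a group of coordinates in which $\theta$ should be proportional to $(1,2,4,\dots)$. Since $\theta$ is free in (1), we must ensure that bending the ruler does not pay.

Two choices achieve this. We write $t$ as a difference of two binary expansions with a varying offset, so that its digits nearly cancel on average. We also place the variables along dense orthogonal vectors, so that all $k$ of them can share one ruler.

**Lemma 3.** *From a constraint system one can build, in time polynomial in $k,\Delta,D$, a list instance whose optimum decides satisfiability. It has dimension $k\le d=O(k+\log(\Delta D))$, and it has between $D$ and $(k\Delta D)^{O(1)}$ lists, each of size at most two.*

*Proof.* Use Lemma 2 with $h=6Z$. Let $K$ be the least power of two with $K\ge100k$, and let $H_1,\dots,H_k$ be distinct rows of the $K\times K$ Sylvester–Hadamard matrix. For $x\in\mathbb R^K$ put $y_i=\langle H_i,x\rangle$. Then $\|y\|^2\le K\|x\|^2$, and every $y$ arises from some $x$ for which equality holds. Each form can be written as $z(y)=\langle g_z,x\rangle$, where $g_z$ is $H_i$ or $(H_i\pm H_j)/2$. In particular $g_z\in\{0,\pm1\}^K$.

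Let $m$ be least with $2^m\ge2T(T+1)$, and let $r^0=(1,2,\dots,2^m)$. For an integer $\omega$, let $\mathrm{dig}(\omega)\in\mathbb Z^{m+1}$ list the $m$ binary digits of $\omega\bmod2^m$, lowest first, followed by $\lfloor\omega/2^m\rfloor$. For $|t|\le T$ and $0\le\omega<2^m$ define
$$\delta_{t,\omega}=\mathrm{dig}(\omega+t)-\mathrm{dig}(\omega).$$
Then $\delta_{t,\omega}\in\{0,\pm1\}^{m+1}$ and $\langle\delta_{t,\omega},r^0\rangle=t$.

Put $\gamma=1/(K(2+\Delta))$ and $\lambda=2^{m+1}/\gamma$. The instance has dimension $K+m+1$ and the following lists.

- For every $z,t,\omega$, it has $2w_{z,t}$ copies of the list $\{\pm(g_z,-\delta_{t,\omega})\}$.
- For $0\le e\le m$, it has $\lambda2^e$ copies of the list containing only the unit vector of ruler coordinate $e$.

The stated bounds on the size are immediate.

Substituting $\theta=\lambda(x,r^0+\rho)$ in (1) gives $\frac12\mathrm{OPT}=\lambda^2\big(\frac12\|r^0\|^2+\max_{x,\rho}\Phi(x,\rho)\big)$, where
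$$\Phi(x,\rho)=\gamma\sum_{z,t}w_{z,t}\,\mathbb E_\omega\big|z(y)-t-\langle\delta_{t,\omega},\rho\rangle\big|-\tfrac12\|x\|^2-\tfrac12\|\rho\|^2$$
and $\omega$ is uniform. By (3),
$$\gamma\sum_zz(y)^2=\frac{\|y\|^2}{2K}\le\tfrac12\|x\|^2.$$
Taking $\rho=0$ and an $x$ for which equality holds, we obtain
$$\max\Phi\ge\gamma\big(\max\Psi+ZT(T+1)\big).$$

In Lemma 4 below we show that moving $\rho$ away from zero increases the sum belonging to each form by at most $50(1+\|\rho\|^2)$. Since $50\gamma Z\le50k/K\le\frac12$, the term $-\frac12\|\rho\|^2$ absorbs the part that depends on $\rho$. Hence
$$\max\Phi\le\gamma\big(\max\Psi+ZT(T+1)+50Z\big).$$
The gap in Lemma 2 is $2h^2-\frac14=72Z^2-\frac14$, which exceeds $50Z$. So $\mathrm{OPT}$ decides satisfiability. $\square$

**Lemma 4.** *Let $w_t\in[0,2]$ for $|t|\le T$. For all $v\in\mathbb R$ and $\rho\in\mathbb R^{m+1}$,*
$$\sum_tw_t\,\mathbb E_\omega\big|v-t-\langle\delta_{t,\omega},\rho\rangle\big|\le\sum_tw_t|v-t|+50(1+\|\rho\|^2).$$

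*Proof.* Put $R=\max\{1,\|\rho\|\}$. The last entry of $\delta_{t,\omega}$ is nonzero with probability $|t|/2^m$. Deleting it therefore changes the left side by at most $2T(T+1)2^{-m}R\le R$.

Let $\xi_t$ be the inner product over the first $m$ entries. The first $m$ digits of $\omega$ are independent fair bits, and so are those of $\omega+t$. Thus $\xi_t$ is the difference of two variables, each distributed as $\frac12\sum_{e<m}\pm\rho_e$ with independent uniform signs. Each has mean zero, second moment at most $R^2/4$, and fourth moment at most $3R^4/16$. By Minkowski's inequality,
$$\mathbb E\xi_t=0,\qquad\mathbb E|\xi_t|\le R,\qquad\mathbb E\xi_t^4\le3R^4.$$

For $u\ge0$ we have $|u-\xi|=u-\xi+2(\xi-u)_+$. The case $u<0$ is symmetric, so for every real $u$,
$$\mathbb E|u-\xi_t|-|u|\le2\,\mathbb E(|\xi_t|-|u|)_+\le2\min\{R,\ 3R^4/|u|^3\}.$$

Take $u=v-t$ and sum the minimum over $t$. At most $3R$ values of $t$ have $|v-t|\le R$, and they contribute at most $3R^2$. The others contribute at most
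$$6R^4\Big(R^{-3}+\int_R^\infty u^{-3}\,du\Big)\le9R^2.$$
Since $w_t\le2$, the total increase is at most $48R^2+R\le50(1+\|\rho\|^2)$. $\square$

### 4.4 Few sequences: fixing the constants in advance

Lemma 3 uses a number of lists polynomial in $k$. To use fewer, we pack many terms of $\Psi$ into one long list and enumerate the total contribution of their constants.

**Lemma 5.** *Let $P_0=8(64D^3+1)(1+2\Delta)$. Satisfiability of a constraint system can be decided from the optima of at most $(k+1)^{P_0}$ list instances. Each has dimension $k$ and at most $P_0$ lists of size at most $2^k$. The time taken is polynomial in $(k+1)^{P_0}$ and $2^k$.*

*Proof.* Use Lemma 2 with $h=1$, and put $\lambda=8+4\Delta$. By (3), the function $4\Psi(y)+4ZT(T+1)$ is the sum of $-\frac\lambda2\|y\|^2$ and the following terms:

- $4w_{z,t}$ copies of $|y_i-t|$, for each form $z=y_i$;
- $2w_{z,t}$ copies of $|y_i\pm y_j-2t|$, for each form $z=(y_i\pm y_j)/2$.

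Divide the forms into $1+2\Delta$ layers. One layer holds the forms $y_i$, and there is one for each matching and sign. Put two terms in the same *bundle* if they have the same layer, the same $t$ and the same copy number. There are at most $P_0$ nonempty bundles.

The terms of bundle $j$ have the shape $|\langle g,y\rangle-\tau_j|$, with a common constant $\tau_j$. Their vectors $g\in\{0,\pm1\}^k$ have disjoint supports. For an integer $\sigma$, let $L_j(\sigma)$ consist of the vectors $\sum_g\varepsilon_gg$, where $g$ runs over the bundle and the signs $\varepsilon_g=\pm1$ sum to $\sigma$. This is a valid list whenever it is nonempty, which happens for at most $k+1$ values of $\sigma$.

The terms of the bundle add up to
$$\max_\sigma\max_{v\in L_j(\sigma)}\big(\langle v,y\rangle-\tau_j\sigma\big).$$
Maximizing over $y$ first gives
$$4\max\Psi+4ZT(T+1)=\max_{(\sigma_j)}\Big(\frac{\mathrm{OPT}\big((L_j(\sigma_j))_j\big)}{2\lambda}-\sum_j\tau_j\sigma_j\Big).$$
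By Lemma 2, this value decides satisfiability. $\square$

### 4.5 Other scores, and the proof of the theorem

**Lemma 6.** *Let $f$ be curved, and take an instance over $\{A,C\}$ with $p$ even. One can add sequences of length $\ell$, for a total of $O_f(\ell p^3)$ sequences, so that every $f$-optimal selection restricts to an optimal sum-of-pairs selection of the original instance.*

*Proof.* Choose $p'$ so that every $p'q^0_a$ is an integer and is at least $p$. Add $p'q^0_a-p/2$ copies of $a^\ell$ for $a\in\{A,C\}$, and $p'q^0_a$ copies for $a\in\{G,T\}$. There are now $p'$ sequences.

Suppose the windows from the original sequences sum to $Y$ in the $\pm1$ encoding. Column $t$ then has frequencies $q^0+\frac{Y_t}{2p'}(e_A-e_C)$, so the score is
$$\ell f(q^0)+\frac{\kappa\|Y\|^2}{4p'^2}+O_f\Big(\frac{\ell p^3}{p'^3}\Big).$$
Take $p'$ to be a large enough constant multiple of $\ell p^3$. The error is then less than $\kappa/(8p'^2)$. Since $\|Y\|^2$ is an integer, an optimal selection maximizes it. $\square$

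*Proof of Theorem 2.* Let $k$ be even and $1\le\beta\le k$. Take a graph of maximum degree four with at most $k\beta$ vertices. Pad it with isolated vertices and split it into $k$ groups of $\beta$ vertices.

Each group becomes a variable with $D=3^\beta$ values, and $U_i$ is its set of proper colorings. A group is adjacent to at most $4\beta$ others. Greedy edge coloring therefore covers the constraints between groups by $\Delta=8\beta$ matchings. Extend these to perfect matchings using trivial constraints. The resulting system is satisfiable exactly when the graph is 3-colorable.

Here $P_0=2^{O(\beta)}$. If $P_0\le\sqrt k$, apply Lemma 5, which produces $2^{O(k)}$ instances. Otherwise $k=2^{O(\beta)}$, and we apply Lemma 3, which produces one instance with $2^{O(\beta)}$ lists in dimension $O(k)$.

Now apply Lemma 1. For some absolute constant $C_1$, which we take to be a power of two, 3-colorability is decided in time $2^{C_1k}$ with at most $2^{C_1k}$ calls to sum-of-pairs motif finding. Each call satisfies
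$$k\le\ell\le C_1k,\qquad p\le2^{C_1\beta},\qquad n\le2^{C_1k}.$$

Set $C=C_1+2$, and require $b_0\ge12C_1$. Given a large graph with $\nu$ vertices, put $\beta(k)=\lfloor b(k)/(6C_1)\rfloor$. Choose the least even $k$ with $k\beta(k)\ge\nu$, and use $\beta=\beta(k)$. By minimality and regularity,
$$k\,b(k)\le4(k-2)\,b(k-2)\le48C_1\nu.$$
Consequently $k\le48C_1\nu/b_0$, and every call has $\ell\,b(\ell)\le C_1^2k\,b(k)\le48C_1^3\nu$.

Every call also has $p\le2^{b(\ell)/6}$. For the second claim we apply Lemma 6 to each call. It leaves $O_f(\ell\,2^{b(\ell)/2})$ sequences, which is at most $2^{b(\ell)}$ for large $\ell$ when $b(\ell)\ge4\log_2\ell$. The total length remains at most $2^{C\ell}$.

An algorithm as in the theorem would thus decide 3-colorability in time $2^{O(k)}\cdot2^{48cC_1^3\nu}$. For $b_0$ large enough and $c$ small enough, this is $O(2^{\eta\nu})$, contradicting ETH. $\square$

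*Proof of Corollary 1.* Take $b(\ell)=\ell$ in the preceding proof. For large $k$ it uses Lemma 3, whose lists have size at most two, so all sequences have length at most $2\ell$. The number of lists is at least $D=2^{\Omega(\ell)}$, and $n\le2^{C\ell}$. Hence $\ell=\Theta(\log n)$ on these instances. $\square$

The problem in [10] is stated for sequences of equal length. For the sum-of-pairs score, Corollary 1 holds in that setting too, over four letters.

To see this, take the lists of Lemma 3 and replace their zeros as in Lemma 1. This gives $P'$ lists $\{u,u'\}\subseteq\{A,C\}^d$, possibly with $u=u'$. Put $\ell=d+1$ and write each list as the sequence $GuGu'$. Add $M=4\ell P'$ copies each of $GT^dA^\ell$ and $GT^dC^\ell$. All sequences now have length $2\ell$.

By convexity, some optimal selection takes the same window from all copies of a sequence. It takes $GT^d$ from both added kinds, since any other choice costs at least $M^2>\ell(P'^2+2MP')$. Every remaining window then starts with $G$, since moving to such a window saves $2M$ and loses at most $\ell P'$. On these selections the cost is a constant minus one quarter of the squared norm of the sum, as in Lemma 1.

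## 5 The Size of Ideal Formulations

Describe a selection by its cost and by the indicators $X_u$ of its windows, as in the integer programs of [10]. The *integer hull* is the convex hull of the resulting vectors $(X,\mathrm{cost})$. An *ideal formulation* is a system of linear equations and inequalities, with any auxiliary variables, whose solution set projects onto the integer hull. Such a system stays exact when variables are fixed by branching or when the windows receive additional weights. It may depend on the sequences arbitrarily.

**Theorem 3.** *Every sum-of-pairs instance has an ideal formulation with at most $n(p+1)^{3\ell}$ inequalities. Conversely, for all $k,\beta\ge1$ there is an instance with $3k\le\ell\le6k+3$, with $p=308k^28^\beta$, and with sequences of length at most $2\ell$, for which every ideal formulation has at least $1.5^{k\beta}$ inequalities. When $2^\beta\ge k$, this is $p^{\Omega(\ell)}$.*

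*Proof.* The dynamic program of Theorem 1 is an acyclic network with at most $n(p+1)^{3\ell}$ arcs. Its paths are the selections, and the last arc of a path determines the cost. Its unit flow polytope is an ideal formulation.

For the lower bound we use the theorem of Kaibel and Weltge [9]: every linear extended formulation of $\mathrm{COR}(\nu)=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^\nu\}$ has at least $1.5^\nu$ inequalities. It suffices to find a face of the integer hull that maps affinely onto $\mathrm{COR}(k\beta)$.

Put $D=2^\beta$ and $T=7D^3$. Use the $k^2$ forms $y_i$ and $y_i\pm y_j$ for $i<j$. Write each as $z(y)=\langle g_z,y\rangle$, and note that $\sum_zz(y)^2=(2k-1)\|y\|^2$. For each form and each $t\in\{\pm\frac12,\dots,\pm(T-\frac12)\}$ take a list $\{\pm g_z\}$. Apply Lemma 1 to these $14k^2D^3$ lists.

The aligned selections span a face. On it, each pair $(z,t)$ has two signs $\varepsilon$, which are affine functions of $X$. Let $v=\sum\varepsilon g_z$ and $\lambda=4(2k-1)$, where sums run over all the signs. By Lemma 1, the quantity
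$$\frac{\|v\|^2}{2\lambda}-\sum\varepsilon t=\max_y\Big(\sum\varepsilon\,(z(y)-t)-\frac\lambda2\|y\|^2\Big)\tag{4}$$
is an affine function of $(X,\mathrm{cost})$ on this face.

For real $u$ we have $\sum_t|u-t|\le u^2+T^2$, with equality exactly at the integers of $[-T,T]$. So (4) is at most $2k^2T^2$. Equality holds exactly when, for some integer vector $y$ with all $|z(y)|\le T$, every sign equals $\operatorname{sgn}(z(y)-t)$. Pass to the face where equality holds.

On this face, for an integer $|u|<T$, the indicator of $z(y)=u$ is half the difference of the signs at $t=u-\frac12$ and $t=u+\frac12$. It is therefore affine in $X$. For each $i$, the indicators of $y_i=s(a)$ for $a=1,\dots,D$ sum to at most one. Pass to the face where all these sums equal one.

Its vertices correspond to all assignments $(a_1,\dots,a_k)\in\{1,\dots,D\}^k$, through $y_i=s(a_i)$. By (2), the indicator of $(a_i,a_j)=(a,a')$ is the indicator that $y_i-y_j$ or $y_i+y_j$ takes one particular value. Thus every function of at most two of the $a_i$ is affine in $X$. Reading each $a_i$ as $\beta$ bits, all products of two of the $k\beta$ bits are affine in $X$. This maps the face onto $\mathrm{COR}(k\beta)$. $\square$

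## 6 Conclusions

Under ETH, the cost of exact motif finding grows as $2^{\Theta(\ell^2)}$ for the sum-of-pairs and relative entropy scores. Neither can be optimized by a search over $2^{O(\ell)}$ candidates, as the consensus score can. For ideal sum-of-pairs formulations with enough sequences, aggregating partial selections by their letter counts is optimal up to a constant in the exponent, and this needs no hypothesis.

These are worst-case results about exact optima. The hard instances contain many repeated sequences and have very small relative gaps, so they do not conflict with approximation algorithms or with the good behavior on biological data reported in [10]. Three questions remain open: the constant in the exponent, the relative entropy score when $p<\ell^4$, and likelihood scores that sum over the possible sites instead of selecting one.
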